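# A Short Proof of Exact Penalty for the Difference of Convex Functions (DC) Formulation of Block Clustering

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the theorem of Le, Le Thi, Pham Dinh, and Huynh that block clustering has the same optimal value and the same solutions as a penalized continuous program. The proof uses no Lipschitz constant, error bound, or general penalty principle. It rests on the fact that neither fractional memberships nor empty clusters can lower the optimal clustering cost. The equivalence, originally stated for sufficiently large penalty parameters, follows for all positive ones. We also verify a DC decomposition of the penalized objective.

## 1 Introduction

Block clustering partitions the rows and the columns of a data matrix at the same time, so that each resulting block is close to constant. This note concerns the version in which closeness is measured by squared error.

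Let $X=(x_{ij})$ be a real $n\times m$ matrix, to be divided into $K$ row clusters and $L$ column clusters. The indices $i,j,k,l$ run from $1$ to $n,m,K,L$, respectively, and $\|\cdot\|$ is the Euclidean (Frobenius) norm. We use the following notation:

- $S_p$ and $S_q$ are the sets of nonnegative matrices $P=(p_{ik})\in\mathbb R^{n\times K}$ and $Q=(q_{jl})\in\mathbb R^{m\times L}$ whose rows sum to one.
- $\mathcal P\subset S_p$ and $\mathcal Q\subset S_q$ consist of the binary matrices with no zero column. They are the membership matrices of partitions into nonempty clusters.
- $V=(v_{kl})\in\mathbb R^{K\times L}$ is the matrix of block prototypes, and $V_k$ is its $k$th row.

The clustering cost is

$$
f(P,Q,V):=\sum_{i,j,k,l}p_{ik}q_{jl}(x_{ij}-v_{kl})^2, \tag{1.1}
$$

and the block clustering problem is

$$
f^*:=\min\{f(P,Q,V):\ P\in\mathcal P,\ Q\in\mathcal Q,\ V\in\mathbb R^{K\times L}\}. \tag{1.2}
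$$

We assume throughout that it is feasible, that is, $1\le K\le n$ and $1\le L\le m$.

The main theoretical result of Le, Le Thi, Pham Dinh, and Huynh (2013) is the equivalence of problem 1.2 with a penalized program on a polytope (their problem 2.12), which they then treat by the DC algorithm (DCA). Their argument starts with a Lipschitz estimate for $f$. It bounds the distance to the binary matrices and then the distance from these to $\mathcal P\times\mathcal Q$, joins the two bounds by a second Lipschitz estimate, and applies an exact penalty principle (see Le Thi, Pham Dinh, & Huynh, 2012). We know of no other proof. The route through error bounds remains in use, for instance for a manifold formulation of K-means (Xu, Jiang, Zhang, Liu, & So, 2026).

The ideas that we use in its place are classical. Rosenberg (1972) used the fact that a multilinear function attains its optimum over a cube at a vertex. Fractional memberships are known to bring no gain in one-mode clustering (Selim & Ismail, 1984; Bradley, Mangasarian, & Street, 1997) and in information-theoretic co-clustering (Geiger & Amjad, 2016). Empty clusters are commonly removed by drawing on a larger cluster (see Cuong, Yao, & Yen, 2018, proposition 2). Closest to our argument is the two-mode K-means algorithm of van Rosmalen, Groenen, Trejos, and Castillo (2005), which is recalled in the appendix of Le et al. (2013). Lemma 2 below applies its assignment step, followed by a variant of its repair of empty clusters, to a fractional point.

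Our purpose is to show that this one observation replaces the whole error bound argument and removes the threshold on the penalty parameter. Section 2 proves the equivalence, and section 3 puts the continuous problem in DC form. Section 4 concludes. The appendix shows that two constants in the original derivation need correction. No result of the works cited above is assumed in the proofs.

## 2 Exactness of the Continuous Formulation of Problem 1.2

We first confine the prototypes to the box used by Le et al. (2013). Put

$$
\alpha:=\min_{i,j}x_{ij}-\|X\|,\qquad \beta:=\max_{i,j}x_{ij}+\|X\|,\qquad \mathcal V:=[\alpha,\beta]^{K\times L}.
$$

**Lemma 1.** *Problem 1.2 has a solution, and every solution has $V\in\mathcal V$.*

**Proof.** Fix $(P,Q)\in\mathcal P\times\mathcal Q$. Every block is nonempty, so the unique minimizer of $f(P,Q,\cdot)$ is the matrix of block means of $X$, which lies in $\mathcal V$. There are finitely many pairs $(P,Q)$, so the minimum is attained. ∎

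Next we show that relaxing the constraints does not lower the optimal cost.

**Lemma 2.** *For all $(P,Q,V)\in S_p\times S_q\times\mathbb R^{K\times L}$, we have $f(P,Q,V)\ge f^*$.*

**Proof.** For $w\in\mathbb R^L$, let $c_i(w):=\sum_{j,l}q_{jl}(x_{ij}-w_l)^2$. For each $i$, choose an index $\kappa(i)$ that minimizes $c_i(V_k)$ over $k$. A weighted average is at least the minimum, so

$$
f(P,Q,V)=\sum_i\sum_k p_{ik}\,c_i(V_k)\ \ge\ \sum_i c_i(V_{\kappa(i)}).
$$

Grouping the indices $i$ by the value of $\kappa(i)$ gives at most $K$ nonempty classes. Since $K\le n$, we can split classes until there are exactly $K$ nonempty ones, $O_1,\dots,O_K$, and $\kappa$ is still constant on each. Let $P'\in\mathcal P$ be their membership matrix, and define $V'$ by $V'_k:=V_{\kappa(i)}$ for $i\in O_k$. Then

$$
f(P',Q,V')=\sum_i c_i(V_{\kappa(i)})\le f(P,Q,V).
$$

This construction leaves $Q$ unchanged. Applied to $(P',Q,V')$ with rows and columns interchanged, it leaves $P'$ unchanged and gives $Q'\in\mathcal Q$ and $V''$ with $f(P',Q',V'')\le f(P',Q,V')$. The triple $(P',Q',V'')$ is feasible for problem 1.2, so its cost is at least $f^*$. ∎

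Write $t_+:=\max\{0,t\}$. The penalty functions of Le et al. (2013) are

$$
\varphi(P,Q):=2\sum_i\Big(1-\max_k p_{ik}\Big)+2\sum_j\Big(1-\max_l q_{jl}\Big),
$$

$$
\psi(P,Q):=\sqrt{2n}\sum_k\Big(1-\sum_i p_{ik}\Big)_+^2+\sqrt{2m}\sum_l\Big(1-\sum_j q_{jl}\Big)_+^2,
$$

where we have shortened their expression for $\psi$ by the identity $(s-1)^2-(s-1)_+^2=(1-s)_+^2$. With $\Omega:=S_p\times S_q\times\mathcal V$, their continuous program is

$$
\min\{F(P,Q,V):=f(P,Q,V)+\gamma\tau\varphi(P,Q)+\gamma\psi(P,Q):\ (P,Q,V)\in\Omega\}. \tag{2.1}
$$

They state its equivalence with problem 1.2 for

$$
\tau=\max\{4n\sqrt{2n},\,4m\sqrt{2m}\}+1,\qquad \gamma>\mathcal L:=\sqrt2\max\{\alpha^2,\beta^2\}\max\{nK,mL\}. \tag{2.2}
$$

The following theorem contains that statement.

**Theorem 1.** *For every $\gamma>0$ and $\tau>0$, problems 1.2 and 2.1 have the same optimal value and the same solution set.*

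**Proof.** On $\Omega$, the three terms on the right of

$$
F-f^*=(f-f^*)+\gamma\tau\varphi+\gamma\psi
$$

are nonnegative, the first by lemma 2. The second vanishes exactly when $P$ and $Q$ are binary. The third vanishes exactly when all their column sums are at least one. Hence $F\ge f^*$ on $\Omega$, with equality exactly at the points of $\Omega$ that solve problem 1.2. By lemma 1, problem 1.2 has solutions, and all of them lie in $\Omega$. ∎

**Remark 1.** The same proof works for any nonnegative penalty on $S_p\times S_q$ whose zero set is $\mathcal P\times\mathcal Q$. The penalty serves only to break ties, but it cannot be omitted. If $X=0$, $K\ge2$, and $\gamma=0$, every point of $\Omega$ solves problem 2.1, including the fractional ones.

For binary $P$ and $Q$, the cost $f$ equals $\tilde f(P,Q,V):=\|X-PVQ^T\|^2$, but the two functions can differ at fractional points. Le et al. (2013) give both expressions in their definition of the cost and use the sum 1.1 in their calculations. Their statement also holds if the cost is read as $\tilde f$. Put $D:=\beta-\alpha$.

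**Corollary 1.** *Theorem 1 remains true with $\tilde f$ in place of $f$ in problem 2.1, provided that $\gamma\tau>\theta:=\frac12D^2\max\{n,m\}$. The parameters 2.2 satisfy this condition.*

**Proof.** Fix a point of $\Omega$ and a pair $(i,j)$. Under the probability weights $p_{ik}q_{jl}$, the numbers $v_{kl}$ have mean $y_{ij}:=(PVQ^T)_{ij}$. If $\sigma_{ij}^2$ is their variance, then

$$
\sum_{k,l}p_{ik}q_{jl}(t-v_{kl})^2=(t-y_{ij})^2+\sigma_{ij}^2\qquad\text{for all }t\in\mathbb R.
$$

Taking $t=x_{ij}$ and summing gives $f-\tilde f=\sum_{i,j}\sigma_{ij}^2$. Now let $p_{ia}$ and $q_{jb}$ be largest entries of their rows. Taking $t=v_{ab}$ gives

$$
\sigma_{ij}^2\le D^2(1-p_{ia}q_{jb})\le D^2\big[(1-p_{ia})+(1-q_{jb})\big].
$$

Thus $0\le f-\tilde f\le\theta\varphi$, and so

$$
\tilde f+\gamma\tau\varphi+\gamma\psi\ \ge\ f+(\gamma\tau-\theta)\varphi+\gamma\psi .
$$

By theorem 1, the right side has minimum $f^*$, attained exactly at the solutions of problem 1.2. The two sides agree at those points, so the left side has the same minimum and minimizers. Finally, $D^2\le4\max\{\alpha^2,\beta^2\}$ gives $\theta\le\sqrt2\,\mathcal L$, which is less than $\gamma\tau$ for the parameters 2.2. ∎

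**Remark 2.** For $\tilde f$, some threshold is necessary. Take $X=(0,1,2)^T$, $K=2$, and $L=1$, so that $f^*=1/2$. Let $V=(0,2)^T$, and let $P$ have rows $(1,0)$, $(\frac12,\frac12)$, $(0,1)$. Then $\tilde f=\psi=0$ and $\varphi=1$, so the equivalence fails when $\gamma\tau\le1/2$.

## 3 A DC Formulation of the Equivalent Problem 2.1

The equivalence is now proved. To apply DCA, Le et al. (2013) write the objective as $G-H$, where $G$ is a separable convex quadratic and $H$ is convex on $\Omega$. We verify their decomposition by the same termwise method, with corrected constants (see section A.2).

**Proposition 1.** *Let $\gamma,\tau>0$ and $C:=\max\{D^2+2D,\,4D+2\}$, and suppose that*

$$
\rho_P\ge CmL+2n\sqrt{2n}\,\gamma,\qquad \rho_Q\ge CnK+2m\sqrt{2m}\,\gamma,\qquad \rho_V\ge Cnm. \tag{3.1}
$$

*Then $G:=\frac12\big(\rho_P\|P\|^2+\rho_Q\|Q\|^2+\rho_V\|V\|^2\big)$ and $H:=G-F$ are convex on $\Omega$.*

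**Proof.** With $z:=v-x_{ij}$, the Hessian of $(p,q,v)\mapsto pq(v-x_{ij})^2$ is

$$
\begin{pmatrix}0&z^2&2qz\\ z^2&0&2pz\\ 2qz&2pz&2pq\end{pmatrix}.
$$

On $[0,1]^2\times[\alpha,\beta]$ we have $|z|\le D$, so its absolute row sums, and hence its eigenvalues, are at most $C$. Therefore $\frac C2(p^2+q^2+v^2)-pq(v-x_{ij})^2$ is convex there. Summing over $i,j,k,l$ shows that

$$
\tfrac C2\big(mL\|P\|^2+nK\|Q\|^2+nm\|V\|^2\big)-f \tag{3.2}
$$

is convex on $\Omega$.

Next, for $s_k:=\sum_i p_{ik}$,

$$
n\sum_i p_{ik}^2-(1-s_k)_+^2=\sum_{i<i'}(p_{ik}-p_{i'k})^2+(2s_k-1)+(s_k-1)_+^2,
$$

and the right side is convex in $P$. The same holds for the columns of $Q$, with $m$ in place of $n$. Hence

$$
\gamma\big(n\sqrt{2n}\,\|P\|^2+m\sqrt{2m}\,\|Q\|^2-\psi\big) \tag{3.3}
$$

is convex. The function $-\gamma\tau\varphi$ is convex because a maximum of linear functions is convex. By condition 3.1, $H$ is the sum of $-\gamma\tau\varphi$, the functions 3.2 and 3.3, and nonnegative multiples of $\|P\|^2$, $\|Q\|^2$, and $\|V\|^2$. So $H$ is convex, and $G$ is convex because its coefficients are positive. ∎

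By theorem 1 and proposition 1, problem 1.2 has the same optimal value and solution set as the DC program

$$
\min\{G(P,Q,V)-H(P,Q,V):\ (P,Q,V)\in\Omega\}
$$

for all $\gamma,\tau>0$. Since $G$ and $\Omega$ keep their original form, the convex subproblem in each DCA iteration is still solved by projections onto simplices and a box.

## 4 Conclusion

The continuous formulation of block clustering is exact because the relaxed cost 1.1 never falls below the combinatorial optimum. One reassignment of the rows and one of the columns, each followed by splitting clusters, prove this. Any positive penalty then removes the infeasible ties. The result concerns global solutions, and we make no claim about how the penalty parameter affects the critical points found by DCA.

## Appendix: Two Constants in the Original Derivation

The following examples are not used in the proofs above.

**A.1 The Lipschitz Constant.** Lemma 1 of Le et al. (2013) asserts that $f(\cdot,\cdot,V)$ is $\mathcal L$-Lipschitz on $\mathcal P\times\mathcal Q$ for every $V\in\mathcal V$. Take $n=m=27$, $K=2$, $L=1$, and all $x_{ij}=1$. Then $\alpha=-26$, $\beta=28$, and $\mathcal L=42336\sqrt2$. For $V=(28,1)^T$, a row costs $27^3$ in the first cluster and $0$ in the second.

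Start with one row in the first cluster and move 25 more into it. The matrix $P$ moves a distance $\sqrt{50}$, while $f$ increases by

$$
25\cdot27^3=492075>423360=\mathcal L\sqrt{50}.
$$

That lemma therefore fails with the stated constant. By theorem 1, the equivalence derived from it is nevertheless true.

**A.2 The Convexity Constant.** Section 3.2 of Le et al. (2013) allows $\rho_P=C_0mL+4\sqrt{2n}\,\gamma$, where $C_0$ depends only on $\alpha$ and $\beta$. Take $n\ge5$, $K=2$, and $m=L=1$. Fix $V$, and let every row of $P$ be $(t,1-t)$ with $0<t<1/n$. Along this segment, $f$ and $\varphi$ are affine and $\psi=\sqrt{2n}\,(1-nt)^2$. Hence

$$
\frac{d^2}{dt^2}(G-F)=2n\big(\rho_P-n\sqrt{2n}\,\gamma\big).
$$

For the above value of $\rho_P$, this is negative when $\gamma$ is large. A term of order $n\sqrt n\,\gamma$, as in condition 3.1, is therefore needed.

## References

Bradley, P. S., Mangasarian, O. L., & Street, W. N. (1997). Clustering via concave minimization. In *Advances in neural information processing systems, 9* (pp. 368–374). Cambridge, MA: MIT Press.

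Cuong, T. H., Yao, J.-C., & Yen, N. D. (2018). *Qualitative properties of the minimum sum-of-squares clustering problem*. arXiv:1810.02057.

Geiger, B. C., & Amjad, R. A. (2016). *Hard clusters maximize mutual information*. arXiv:1608.04872.

Le, H. M., Le Thi, H. A., Pham Dinh, T., & Huynh, V. N. (2013). Block clustering based on difference of convex functions (DC) programming and DC algorithms. *Neural Computation, 25*(10), 2776–2807.

Le Thi, H. A., Pham Dinh, T., & Huynh, V. N. (2012). Exact penalty and error bounds in DC programming. *Journal of Global Optimization, 52*(3), 509–535.

Rosenberg, I. G. (1972). 0-1 optimization and non-linear programming. *Revue Française d'Automatique, Informatique, Recherche Opérationnelle, 6*(V2), 95–97.

Selim, S. Z., & Ismail, M. A. (1984). K-means-type algorithms: A generalized convergence theorem and characterization of local optimality. *IEEE Transactions on Pattern Analysis and Machine Intelligence, 6*(1), 81–87.

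van Rosmalen, J., Groenen, P. J. F., Trejos, J., & Castillo, W. (2005). *Global optimization strategies for two-mode clustering* (Econometric Institute Report EI 2005-33). Rotterdam: Erasmus University.

Xu, M., Jiang, B., Zhang, H., Liu, Y.-F., & So, A. M.-C. (2026). *Riemannian difference-of-convex optimization for K-means clustering*. arXiv:2609.34310.
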